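# How Long Must a Confounder Last? Exact Confounding Durations in Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the confounded causal imitation learning (C2L) model of Zeng et al. (2025), each latent confounder keeps acting on the expert for τ further steps. An instrument is found by searching for the first lag that passes an independence test. We ask for the smallest τ that can explain the demonstrations at all. For finite-valued disturbances we determine exactly the part of this duration that independent action noise cannot remove. It is at most τ if and only if the disturbance is τ-dependent and its probabilities factor into Hilbert–Schmidt operators along a greedy partition of time. For hidden Markov disturbances, it equals the range of dependence. For binary one-dependent disturbances, it is the least τ with $\int^\infty T(r,G)\,r^{-2\tau-1}dr<\infty$, where $T(r,G)$ is the Nevanlinna characteristic of the generating function of consecutive moments. Consequently, for every $d$ there is a C2L model that passes the independence test at every lag and has minimal duration exactly $d$. An explicit determinant inequality refutes each shorter duration.

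## 1 Introduction

Temporally correlated disturbances bias imitation learning, because they affect both the state an expert reaches and the action recorded there. Swamy et al. (2022) remove the bias by using a past state as an instrumental variable (IV). How far back to look depends on how long the disturbance lasts. Shao et al. (2025) take a bound on this horizon as an input. Zeng et al. (2025) model the disturbance as an arbitrary function $h(u_{t-\tau},\dots,u_t)$ of latent variables, with τ unknown. They select the first past state that is independent of the action residual, a condition they call the AB Criterion.

Their model raises a question that the lag search does not answer: **what is the shortest duration compatible with the demonstrations?** A confounder of duration τ makes residuals more than τ steps apart independent. It may also impose constraints that are not independence statements.

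In probability, a process of the form $h(u_{t-\tau},\dots,u_t)$ with i.i.d. inputs is called a $(\tau+1)$-block factor. For Gaussian processes, the least τ equals the range of dependence (Ibragimov and Linnik, 1971). The same holds for one-dependent Markov chains with at most four states (Aaronson et al., 1992). It fails for general one-dependent processes (Aaronson et al., 1989), and some of these are not block factors of any length (Burton et al., 1993; Holroyd and Liggett, 2016). Matúš (1996) describes two-block factors through exchangeable arrays. Spinka (2020) shows that windows of unbounded random length always suffice. We know of no general result that computes the least window.

The C2L model also includes independent action noise of unspecified law. We show that the duration surviving all such noise has an exact description. Our contributions are as follows.

1. We give a necessary and sufficient condition for this duration to be at most τ, for every τ and every finite-valued disturbance (Theorems 1 and 2). The construction proving sufficiency uses exactly $\tau+1$ latent variables.
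2. We derive sharp bounds in terms of the range of dependence, and an explicit formula for binary one-dependent disturbances (Theorems 3 and 4).
3. We show that the first lag passing the AB Criterion can understate the minimal duration by any amount, and that finitely many moments reveal the gap (Theorems 5 and 6).

Several tools are borrowed. Operator representations of dependent processes appear in de Valk (1993) and Jaeger (2000). Transfer operators of sliding-window processes are used by Janson (1984) and Ehrenborg et al. (2011). Augat et al. (2024) prove that meromorphic functions are exactly those with compact realizations; we need a version with the exact Schatten exponent. The product in Lemma 2 is due to Salem and Zygmund (1947). The link between Hankel determinants and order of growth goes back to Edrei (1940).

## 2 Problem formalization

### 2.1 Preliminaries

A stationary process $X$ is **$k$-dependent** if $(X_t)_{t\le0}$ and $(X_t)_{t>k}$ are independent. Its **range** $k(X)$ is the least such $k\ge1$. The minimum of an empty set is $\infty$ throughout.

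Let $X$ take values in a finite subset $A$ of the Euclidean action space, with $q=|A|$. A **pattern** is a word $w$ over $A\cup\{*\}$, where $*$ is a wildcard. Positions carrying a letter of $A$ are called **specified**. Put
$$p(w)=\Pr(X_t=w_t\text{ at all specified positions }t).$$
For $0<\theta\le1$, the process $X^\theta$ independently keeps each $X_t$ with probability θ and otherwise replaces it by a uniform letter.

All Hilbert spaces are separable. We write functionals as rows and vectors as columns, so $\alpha\beta$ is a scalar and $\beta\alpha$ is an operator. An operator is in the Schatten class $\mathcal S_r$ if its singular values are $r$-summable. The class $\mathcal S_2$ consists of the Hilbert–Schmidt operators, with norm $\|\cdot\|_2$.

A **realization** of $X$ consists of $\alpha,\beta$ and bounded operators $(M_a)_{a\in A}$ such that
$$p(w)=\alpha M_w\beta,\qquad M_w=M_{w_1}\cdots M_{w_n},$$
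for all words over $A$, including the empty word. With $M_*=\sum_aM_a$, the identity extends to patterns. Finite-state hidden Markov processes have finite-dimensional realizations.

### 2.2 The confounding duration of a C2L model

The C2L model is
$$s_t=P(s_{t-1},a_{t-1})+e_{s_t},\qquad a_t=\pi(s_t)+R_t,\qquad R_t=h(u_{t-\tau},\dots,u_t)+e_{a_t}.$$
We take $(u_t)$, $(e_{s_t})$ and $(e_{a_t})$ to be i.i.d. sequences, independent of one another and of $s_0$.

The **duration** $\tau(R)$ of a stationary process is the least $\tau\ge1$ for which $R$ has the law of $(h(u_{t-\tau},\dots,u_t))_t$, with $h$ measurable and $u_t$ i.i.d. One may take $u_t$ uniform on $[0,1]$, or Gaussian. Since $e_{a_t}$ can be absorbed into $u_t$, and is allowed to vanish, this is the least τ for which $R$ is a C2L residual. A standard adjustment argument shows that it is a property of the demonstrations.

**Lemma 1 (Demonstrations Determine the Residual).** *Suppose two C2L models generate the same trajectory law, and $e_s$ has a positive density in one of them. Then their residual processes have the same law up to a constant shift.*

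We study residuals $X+e$, where $X$ is a stationary finite-valued disturbance. A **noise** $e$ always means an i.i.d. sequence independent of the disturbance. Define the **robust duration**
$$\tau_*(X)=\min_e\ \tau(X+e),$$
where the minimum runs over all noise laws, including zero noise. Our goal is to compute $\tau_*(X)$ and to find noise laws that attain it.

## 3 Identifiability of the confounding duration

Fix $\tau\ge1$. A pattern is **τ-connected** if it begins and ends with letters and consecutive specified positions are at most τ apart. Given such a pattern, set $t_0=1$. Let $t_j$ be the last specified position not exceeding $t_{j-1}+\tau$, and stop at the end of the pattern. The **layers** are the subwords $c_j$ on the intervals $(t_{j-1},t_j]$.

For example, when $\tau=2$ the layers of $x_1x_2{*}x_4x_5x_6$ are $x_2$, then ${*}x_4$, then $x_5x_6$. Only finitely many words can be layers.

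**Definition 1 (Layer Criterion).** $X$ satisfies the Layer Criterion at τ if it is τ-dependent and there are rows $\alpha_a$, a vector β and Hilbert–Schmidt operators $B_c$ such that
$$p(w)=\alpha_{w_1}B_{c_1}\cdots B_{c_n}\beta \tag{1}$$
for every τ-connected pattern $w$ with layers $c_1,\dots,c_n$, where $n\ge0$.

All proofs are in the Appendix. Necessity holds with no assumption on the noise.

**Theorem 1 (Necessary Condition).** *If $\tau(X^\theta+e)\le\tau$ for some $0<\theta\le1$ and some noise $e$, then $X$ satisfies the Layer Criterion at τ.*

For the converse we use the following class of noise laws. It includes the logistic, Laplace and Student laws.

**Assumption 1 (Log-Lipschitz Noise).** The noise has a positive density whose logarithm is Lipschitz.

There are two obstacles to building a confounder from (1) without lengthening the window. First, an infinite-dimensional state must pass from one layer to the next through bounded functions. Lemma 2 shows that the Hilbert–Schmidt condition is enough for this.

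**Lemma 2 (Bounded Relays).** *Let β and finitely many rows $\alpha_a$ and Hilbert–Schmidt operators $B_c$ be given. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{\pm1\}^{\mathbb N}$. There are bounded measurable functions $K_a^\circ,K_c$ such that, for all $n\ge0$ and all indices,*
$$\mathbb E\Big[K_a^\circ(\xi_0)\prod_{j=1}^nK_{c_j}(\xi_{j-1},\xi_j)\Big]=\alpha_aB_{c_1}\cdots B_{c_n}\beta .$$

Second, the position of a layer can depend on arbitrarily distant parts of the pattern, and the factor at a wildcard must be the constant 1. Lemma 3 handles both points. Say that $(\alpha,S,\beta)$ **resets in τ steps** if
$$\alpha\beta=1,\qquad \alpha S=\alpha,\qquad S\beta=\beta,\qquad S^\tau=\beta\alpha .$$

**Lemma 3 (Local Simulation of Matrix Products).** *Let $(\alpha,S,\beta)$ be finite-dimensional and reset in τ steps. Let $\zeta_t$ be i.i.d. uniform sign vectors of that dimension. There is a function $\kappa_t(D)=\kappa(D;\zeta_{t-\tau},\dots,\zeta_t)$, linear in the matrix $D$, such that $\kappa_t(S)=1$ and*
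$$\mathbb E\prod_{t=1}^n\kappa_t(D_t)=\alpha D_1\cdots D_n\beta\qquad\text{for all matrices }D_1,\dots,D_n .$$

Together, these lemmas give the main result.

**Theorem 2 (Necessary and Sufficient Condition).** *For a stationary finite-valued $X$ and an integer $\tau\ge1$, the following are equivalent.*

- *(a) $X$ satisfies the Layer Criterion at τ.*
- *(b) $\tau(X^\theta)\le\tau$ for all sufficiently small $\theta>0$.*
- *(c) For each noise $e$ satisfying Assumption 1, $\tau(X+\sigma e)\le\tau$ for all sufficiently large σ.*
- *(d) $\tau_*(X)\le\tau$.*

*In particular, $\tau(X+\sigma e)=\tau_*(X)$ for large σ under Assumption 1. Also, for small θ, $\tau(X^\theta+e)=\tau_*(X)$ for every noise $e$.*

To compare duration with range, let $d(X)$ be the least $d\ge1$ such that $X$ has a realization in which every product of $d$ of the operators $M_a$ is Hilbert–Schmidt.

**Theorem 3 (Duration versus Range).** *For every stationary finite-valued $X$,*
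$$\max\{k(X),d(X)\}\ \le\ \tau_*(X)\ \le\ k(X)+d(X)-1 .$$
*Hence $\tau_*=k$ for hidden Markov processes, and $\tau_*=d$ for one-dependent processes. For all integers $k\ge2$ and $d\ge k+2$, each bound is attained by a process with $k(X)=k$ and $d(X)=d$.*

The last statement shows that the two numbers $k$ and $d$ cannot replace the Layer Criterion. The noise in Theorem 2 cannot be omitted either. The one-dependent hidden Markov process of Burton et al. (1993) has $\tau(X)=\infty$, whereas Theorem 3 gives $\tau_*(X)=1$.

For binary one-dependent disturbances, the duration can be read from a single function. For $G$ meromorphic on $\mathbb C$ and finite at 0, the Nevanlinna characteristic is
$$T(r,G)=\frac1{2\pi}\int_0^{2\pi}\log^+|G(re^{i\varphi})|\,d\varphi+\sum_{\text{poles }z}\log^+\frac r{|z|},$$
with poles counted with multiplicity. The order of $G$ is $\rho=\limsup_{r\to\infty}\log^+T(r,G)/\log r$.

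**Theorem 4 (Exact Duration of Binary Disturbances).** *Let $X$ be stationary and one-dependent with values $\pm1$. Put $G(z)=1+\sum_{n\ge1}\mathbb E[X_1\cdots X_n]z^n$. Then $\tau_*(X)\le\tau$ if and only if $G$ extends meromorphically to $\mathbb C$ and*
$$\int_1^\infty\frac{T(r,G)}{r^{2\tau+1}}\,dr<\infty . \tag{2}$$
*In particular, if $G$ is meromorphic of finite order ρ, and ρ is not a positive even integer, then $\tau_*(X)=\lfloor\rho/2\rfloor+1$.*

## 4 Consequences for the lag search

### 4.1 Refuting a short duration

The following inequality applies to every C2L residual, including continuous ones.

**Theorem 5 (Duration Inequality).** *Suppose $\tau(R)\le\tau$. Let φ be measurable with $|\phi|\le1$, and put $m_n=\mathbb E\prod_{t=1}^n\phi(R_t)$, with $m_0=1$. Then for every $N\ge1$,*
$$\Big|\det\big(m_{\tau(i+j)}\big)_{i,j=0}^N\Big|\ \le\ \prod_{j=1}^Nj^{-j}. \tag{3}$$

The left side is continuous in finitely many bounded moments. Sample averages of the residuals therefore detect any strict violation consistently.

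### 4.2 The first passing lag is not the duration

The state $s_{t-j}$ is a function of $s_0$, the transition noises and $R_0,\dots,R_{t-j-1}$. If $R$ is centered and $k$-dependent, the AB Criterion therefore holds with the true policy at every lag $j\ge k$.

**Theorem 6 (Arbitrary Duration behind Lag One).** *For every integer $d\ge1$ there is a C2L model of duration $d$, with*
$$P(s,a)=s+a,\qquad \pi(s)=-s/2,$$
*two-valued $h$, and standard Gaussian $u_t$, $e_{s_t}$ and $e_{a_t}$, that has the following properties.*

1. *The AB Criterion holds at every lag $j\ge1$.*
2. *No C2L model of duration $1\le\tau<d$ generates the same demonstrations, whatever its dynamics, policy, confounders and noises.*
3. *For each such τ, inequality (3) fails for some φ and all large $N$.*

In these models $s_{t-1}$ satisfies the moment condition used to estimate the policy. The selected lag simply cannot be interpreted as the lifetime of the confounders.

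## 5 Conclusion

For finite-valued disturbances, the Layer Criterion determines exactly how much confounding duration survives independent action noise. This duration equals the range of dependence for hidden Markov disturbances, and it can exceed the range by any amount in general.

The lower bounds hold for all noise. The matching upper bounds need either large log-Lipschitz noise or a sufficiently resampled disturbance. We have not determined the exact duration at small noise, or whether large Gaussian noise attains $\tau_*(X)$ for every $X$. The sample size needed to detect a violation of (3) also remains to be studied.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $V=(s_0,a_0)$. In either model, $s_1$ and $R_1$ are independent given $V$. The conditional law of $a_1$ given $(V,s_1)$ is thus a law depending only on $V$, shifted by $\pi(s_1)$.

Comparing coordinatewise lower medians in the two models shows that $\pi(s_1)-\pi'(s_1)$ is almost surely a function of $V$. Given $V$, the state $s_1$ has a positive density. Hence $\pi-\pi'$ is constant almost everywhere. Every $s_t$ with $t\ge1$ has a density, so the two residuals differ by this constant for all $t\ge1$. Stationarity completes the proof. ∎

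### A.2 Proof of Theorem 1

**Test functions.** The laws of $b+e_0$, for $b\in A$, are linearly independent. Indeed, the characteristic function of $e_0$ is nonzero near the origin, and distinct exponentials are linearly independent there. Hence there are bounded $\psi_a$ with $\mathbb E\psi_a(b+e_0)=\mathbf 1\{a=b\}$.

Put $\phi_a=(\psi_a-(1-\theta)/q)/\theta$ and $\phi_*=1$. For $R=X^\theta+e$, conditioning on $X$ gives
$$p(w)=\mathbb E\prod_t\phi_{w_t}(R_t).$$
Since $R$ is τ-dependent, so is $X$.

**Transfer operators.** Write $R_t=h(u_{t-\tau},\dots,u_t)$ with uniform inputs. On $L^2([0,1]^\tau)$ define
$$(M_\phi g)(u_{1-\tau},\dots,u_0)=\int_0^1\phi\big(h(u_{1-\tau},\dots,u_1)\big)\,g(u_{2-\tau},\dots,u_1)\,du_1 .$$
This operator is bounded. Let α be integration and let $\beta=1$. Then
$$\mathbb E\prod_{t=1}^n\phi_t(R_t)=\alpha M_{\phi_1}\cdots M_{\phi_n}\beta .$$

For $1\le l\le\tau$, let $E_l$ be conditional expectation onto the last $l$ coordinates. On functions of those coordinates, $M_{\phi_1}\cdots M_{\phi_l}$ is an integral operator. Its kernel is $\prod_{t=1}^l\phi_t(R_t)$, viewed as a function of the disjoint blocks $(u_{1-\tau},\dots,u_0)$ and $(u_1,\dots,u_l)$. Hence
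$$\|M_{\phi_1}\cdots M_{\phi_l}E_l\|_2\le\prod_{t=1}^l\|\phi_t\|_\infty,\qquad E_\tau=I. \tag{4}$$

**Layers.** Write $M_a=M_{\phi_a}$ for $a\in A\cup\{*\}$. Set $\alpha_a=\alpha M_a$ and $B_c=M_cE_{|c|}$. Each $B_c$ is Hilbert–Schmidt by (4).

Consider a τ-connected pattern and $1\le j\le n$. By the choice of $t_j$, every specified position after $t_j$ exceeds $t_{j-1}+\tau$. The factors at these positions therefore involve only $u_s$ with $s>t_{j-1}$.

The function $M_{c_{j+1}}\cdots M_{c_n}\beta$ is the conditional expectation of their product given $(u_{t_j-\tau+1},\dots,u_{t_j})$. It thus depends only on the last $t_j-t_{j-1}=|c_j|$ coordinates and is fixed by $E_{|c_j|}$. Inserting these projections into $p(w)=\alpha M_w\beta$ gives (1). ∎

### A.3 Proof of Lemma 2

Choose an orthonormal basis $(f_j)$ that diagonalizes the trace-class operator $Q=\sum_cB_cB_c^*$, with eigenvalues $\mu_j$. For any signs $\xi^j$ and any finite set $J$,
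$$\Big\|\sum_{j\in J}\xi^jf_j^\top B_c\Big\|^2\le\sum_{j\in J}\mu_j .$$
So the row $\xi^\top B_c:=\sum_j\xi^jf_j^\top B_c$ exists for every ξ, and its norm is at most $(\operatorname{tr}Q)^{1/2}$.

For a nonzero row $v$ with coordinates $v_j$, define
$$\Psi(v,\xi)=v\beta+\|v\|\,\operatorname{Im}\prod_j\Big(1+\frac{i\,v_j\xi^j}{\|v\|}\Big),$$
and put $\Psi(0,\xi)=0$. The partial products form a martingale bounded in modulus by $\exp(1/2)<2$, so they converge almost surely. Set the product to zero where they do not converge. Then Ψ is jointly measurable and $|\Psi(v,\xi)|\le(\|\beta\|+2)\|v\|$.

Expanding the partial products and passing to the limit gives
$$\mathbb E\,\Psi(v,\xi)=v\beta,\qquad \mathbb E\big[\Psi(v,\xi)\,\xi^\top x\big]=vx, \tag{5}$$
for every vector $x$. Here $\xi^\top x=\sum_j\xi^jx_j$ converges in $L^2$.

Take $K_a^\circ(\xi)=\Psi(\alpha_a,\xi)$ and $K_c(\xi,\xi')=\Psi(\xi^\top B_c,\xi')$. These functions are bounded. The case $n=0$ is the first identity in (5). For $n\ge1$, integrating out $\xi_n$ leaves $\xi_{n-1}^\top B_{c_n}\beta$ by the same identity. The second identity then integrates out $\xi_{n-1},\dots,\xi_0$ in turn and gives the claim. ∎

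### A.4 Proof of Lemma 3

Let $\Pi=\beta\alpha$ and define the random row
$$\lambda_t=\alpha+\sum_{g=0}^{\tau-1}\zeta_{t-g}^\top(S^g-\Pi).$$
The reset identities give
$$\mathbb E\lambda_t=\alpha,\qquad\lambda_t\beta=1,\qquad\lambda_t=\lambda_{t-1}S+\zeta_t^\top(I-\Pi).$$

Given $D$, set
$$\mu=\lambda_{t-1}D\beta,\qquad\nu=\lambda_{t-1}(D-\mu S),\qquad\kappa_t(D)=\mu+\nu\zeta_t .$$
This is linear in $D$ and depends only on $\zeta_{t-\tau},\dots,\zeta_t$. It equals 1 when $D=S$. Since $\nu\beta=0$,
$$\mathbb E\big[\kappa_t(D)\lambda_t\mid\zeta_s,\ s<t\big]=\mu\lambda_{t-1}S+\nu(I-\Pi)=\lambda_{t-1}D .$$
Multiply $\prod_{t=1}^n\kappa_t(D_t)$ by $\lambda_n\beta=1$ and apply this identity for $t=n,\dots,1$. The expectation is $\mathbb E[\lambda_0]D_1\cdots D_n\beta$, as required. ∎

### A.5 Proof of Theorem 2

**(a) ⇒ (b).** Take the functions of Lemma 2 and an i.i.d. sequence $(\xi_t)_{t\in\mathbb Z}$. We build a finite weighted automaton that finds the layers.

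Its states are an idle state $\circ$ and the pairs $(c,b)$, where $c$ is a pattern of length at most $\tau-1$ and $0\le b\le\tau-1$. The word $c$ records the input since the last layer boundary. The number $b$ counts upcoming positions that must be wildcards. The automaton starts at $\circ$. The accepting states are $\circ$ and the pairs in which $c$ contains no letter.

The transitions at time $t$ are listed below, where $a\in A$. There are no others.

| Input | From | To | Condition | Weight |
|---|---|---|---|---|
| $*$ | $\circ$ | $\circ$ | | 1 |
| $*$ | $(c,b)$ | $(c{*},\max(b-1,0))$ | $\lvert c\rvert<\tau-1$ | 1 |
| $*$ | $({*}^{\tau-1},b)$ | $\circ$ | | 1 |
| $a$ | $\circ$ | $(\emptyset,0)$ | | $K_a^\circ(\xi_t)$ |
| $a$ | $(c,0)$ | $(ca,0)$ | $\lvert c\rvert<\tau-1$ | 1 |
| $a$ | $(c,0)$ | $(\emptyset,\tau-\lvert ca\rvert)$ | | $K_{ca}(\xi_{t-\lvert ca\rvert},\xi_t)$ |

The fourth and sixth transitions place a boundary at $t$.

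Every pattern has exactly one accepting run. To see this, suppose a boundary has been placed at $s$. If $(s,s+\tau]$ contains no letter, the automaton stays in accepting states until it becomes idle or the pattern ends. Otherwise, an accepting run must place its next boundary at a letter in this interval. The counter $b$ then forbids further letters through time $s+\tau$, so the boundary is at the last letter in the interval. Conversely, always choosing that letter gives an accepting run.

Split a pattern $w$ into its maximal τ-connected components. Different components use disjoint variables $\xi_t$. By Lemma 2 and (1), the expected weight of the accepting run is the product of the probabilities of the components. By τ-dependence, this product is $p(w)$.

Let $S$ be the wildcard transition matrix, and let $D_t^a$ be the random matrix for the letter $a$. Let $\tilde\alpha$ indicate the idle state and $\tilde\beta$ the accepting states. Wildcard transitions preserve acceptance. A string of τ wildcards sends each accepting state to $\circ$ and kills every other state. Thus $(\tilde\alpha,S,\tilde\beta)$ resets in τ steps.

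Apply Lemma 3 conditionally on ξ, with independent ζ. The variables $Y_t^a=\kappa_t(D_t^a)$ and $Y_t^*=1$ satisfy
$$\mathbb E\prod_tY_t^{w_t}=p(w)\qquad\text{for every pattern }w. \tag{6}$$
Each $Y_t^a$ is a bounded, time-invariant function of $(\xi_s,\zeta_s)_{t-\tau\le s\le t}$.

Fix a letter $a_0$ and redefine $Y_t^{a_0}=1-\sum_{a\ne a_0}Y_t^a$. By multilinearity, (6) still holds. Let $C$ bound all $|Y_t^a|$, and put $\theta_0=1/(1+qC)$. For $\theta\le\theta_0$, the numbers
$$\theta Y_t^a+(1-\theta)/q,\qquad a\in A,$$
form a probability vector. Sample a letter from it using a fresh uniform variable at time $t$. Expanding the product over $t$ and using (6) shows that the resulting process has the law of $X^\theta$. Its duration is at most τ.

**(b) ⇒ (c).** Fix $\theta\in(0,1)$ with $\tau(X^\theta)\le\tau$. Let $f_a$ be the density of $a+\sigma e_0$, and let $\bar f=q^{-1}\sum_af_a$. If $L$ is the Lipschitz constant in Assumption 1, then
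$$f_a\ge\exp(-L\operatorname{diam}(A)/\sigma)\,\bar f\ge(1-\theta)\bar f$$
for large σ. The functions $g_a=(f_a-(1-\theta)\bar f)/\theta$ are then densities with average $\bar f$. Replace each letter $a$ of $X^\theta$ by an independent draw from $g_a$. This produces the law of $X+\sigma e$ and does not increase the duration.

**(c) ⇒ (d)** is immediate, and **(d) ⇒ (a)** is Theorem 1. The two final assertions follow from these equivalences and Theorem 1, because adding noise never increases the duration. ∎

### A.6 Proof of Theorem 3

**Lower bound.** If $\tau_*(X)\le\tau$, Section A.2 shows that $X$ is τ-dependent. By (4) with $l=\tau$, we also have $d(X)\le\tau$.

**Upper bound.** Suppose $k=k(X)$ and $d=d(X)$ are finite, and let $\tau=k+d-1$. Take a realization witnessing $d$. Put $\alpha_a=\alpha M_a$ and
$$B_c=\begin{cases}M_c,&|c|\ge d,\\ M_c\beta\alpha,&|c|<d.\end{cases}$$
All these operators are Hilbert–Schmidt.

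A nonfinal layer $c$ is followed by at least $\tau-|c|$ wildcards. When $|c|<d$, there are at least $k$ of them, so the probability of the pattern factors at the end of $c$. This is exactly the effect of inserting $\beta\alpha$. After the final layer, the insertion changes nothing because $\alpha\beta=1$. So (1) holds and Theorem 2 applies.

For sharpness we need a supply of processes.

**Lemma 4.** *Let $(\alpha,S,\beta)$ reset in $k$ steps on a Hilbert space, and let $D$ be bounded. For small $\delta>0$, the operators $M_\pm=(S\pm\delta D)/2$ realize a stationary $k$-dependent process with values $\pm1$.*

*Proof.* The operator $J=S-\beta\alpha$ satisfies $J^k=0$. Give rows the equivalent norm $\|x\|'=\sum_{j=0}^{k-1}4^j\|xJ^j\|$, for which $\|xJ\|'\le\|x\|'/4$. Let
$$\mathcal K=\{\alpha+x:\ x\beta=0,\ \|x\|'\le1\}.$$
Uniformly on $\mathcal K$, we have $(\alpha+x)(S\pm\delta D)=\alpha+xJ+O(\delta)$. The pairing of this row with β is $1+O(\delta)$. For small δ, dividing by that pairing returns the row to $\mathcal K$. By induction, every $\alpha M_w\beta$ is positive. The reset identities give normalization, consistency on both sides and $k$-dependence. ∎

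For the rest of this section, and in Section A.9, fix the following row and operator on $\ell^2$:
$$v=(2^{-j/2})_{j\ge1},\qquad\Lambda=\operatorname{diag}\big(j^{-1/(2d-1)}\big)\in\mathcal S_{2d}.$$
We use two standard facts. A product of $d$ operators in $\mathcal S_{2d}$ is Hilbert–Schmidt. Also, the eigenvalues of a Hilbert–Schmidt operator $B$ satisfy $\sum|\lambda_j|^2\le\|B\|_2^2$.

**The upper bound is attained.** Let $k\ge2$ and $L=d-1\ge k+1$. Consider rows in $\mathbb R\oplus H_0\oplus\dots\oplus H_{L-1}$, where each $H_i=\ell^2$. Let α and β select the coordinate $\mathbb R$.

- $S$ fixes $\mathbb R$. For $i\le k-2$ it sends $x\in H_i$ to $x\Lambda\in H_{i+1}$. It annihilates the other $H_i$.
- $D$ sends $1\in\mathbb R$ to $v\in H_0$ and annihilates $H_0,\dots,H_{k-2}$. For $k-1\le i\le L-2$ it sends $x\in H_i$ to $x\Lambda\in H_{i+1}$. It sends $x\in H_{L-1}$ to $(x\Lambda v^\top,x\Lambda)\in\mathbb R\oplus H_0$.

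The triple $(\alpha,S,\beta)$ resets in $k$ steps, and $S,D\in\mathcal S_{2d}$. Lemma 4 gives a process with $k(X)\le k$ and $d(X)\le d$.

Consider the product of $X_t$ over the positions marked $\bullet$ in $\bullet\,({*}^{k-1}\bullet^{L-k+1})^n$. Since $\alpha D^2=0$ and $L-k+1\ge2$, its expectation for $n\ge1$ is
$$\delta\sum_j2^{-j}\big(\delta^{L-k+1}j^{-L/(2d-1)}\big)^n. \tag{7}$$

At $\tau=k+d-2=L+k-1$, the layers are exactly the $n$ repeated blocks. If the Layer Criterion held, summing (1) with signs would express (7) as $\alpha'B^n\beta'$ with $B$ Hilbert–Schmidt. Comparing poles of the generating functions, each number $\delta^{L-k+1}j^{-L/(2d-1)}$ would be an eigenvalue of $B$. These numbers are not square-summable, because $2L<2d-1$.

Thus $\tau_*(X)\ge k+d-1$. The upper bound now forces $k(X)=k$, $d(X)=d$ and $\tau_*(X)=k+d-1$.

**The lower bound is attained.** Section A.9 gives a one-dependent $X'$ with $\tau_*(X')=d(X')=d$; it uses only the two bounds already proved. Independently, let $X''_t=\varepsilon_t+\varepsilon_{t-k}$ with i.i.d. signs $\varepsilon_t$. This is a hidden Markov process of range $k$.

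Encode the pair $(X',X'')$ in one alphabet. Its range is $k$. Tensoring realizations shows that its index $d(\cdot)$ is at most $d$, and summing over the second coordinate shows that it is at least $d$. Both factors satisfy the Layer Criterion at $\max(k,d)$. Tensoring their operators shows that the pair does too. ∎

### A.7 Proof of Theorem 4

By Theorem 3, $\tau_*(X)=d(X)$. We use the identity
$$\int_0^\infty\log^+(\gamma r)\,r^{-2\tau-1}dr=\gamma^{2\tau}/(2\tau)^2. \tag{8}$$

**Necessity.** Take a realization whose τ-fold products are Hilbert–Schmidt, and complexify it. Put $M=M_+-M_-$. Then $G(z)=\alpha(I-zM)^{-1}\beta$ near 0. Since $M^\tau$ is compact, this expression is meromorphic on $\mathbb C$.

Let $F(z)=zG(z)$. For all but countably many ω on the unit circle, every solution of $F(z)=\omega$ is simple and has $I-zM$ invertible. At such a solution, the nonzero vector $x=(I-zM)^{-1}\beta$ satisfies
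$$x=z(M+\bar\omega\beta\alpha)x .$$
So $1/z$ is an eigenvalue of $M_\omega=M+\bar\omega\beta\alpha$.

The difference $M_\omega^\tau-M^\tau$ is a sum of $2^\tau-1$ operators of rank at most one, with norms bounded uniformly in ω. Therefore
$$\sum_{F(z)=\omega}|z|^{-2\tau}\le\|M_\omega^\tau\|_2^2\le C .$$

Since $F(0)=0$, Cartan's identity (Hayman, 1964, Chapter 1) states that $T(r,F)$ is the average over $|\omega|=1$ of $\sum_{F(z)=\omega}\log^+(r/|z|)$. By (8), $F$ satisfies (2). So does $G$, since $T(r,G)\le T(r,F)+\log r$ for $r\ge1$.

**Sufficiency.** Miles (1972) proved that there are absolute constants $C_1,C_2$ with the following property: every nonconstant meromorphic $G$ is a quotient of entire functions $f$ satisfying $T(r,f)\le C_1T(C_2r,G)$ for large $r$. For entire $f$ we also have $\log^+\max_{|z|=r}|f|\le3T(2r,f)$ (Hayman, 1964, Chapter 1).

Divide the numerator and denominator by a common power of $z$ and a constant. We obtain $G=U/(1-zV)$, where $U=\sum U_nz^n$ and $V=\sum V_nz^n$ are entire. Their logarithmic maximum moduli have positive parts integrable against $r^{-2\tau-1}$ on $[1,\infty)$. If $G$ is constant, take $U=1$ and $V=0$.

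Put
$$b_n=2^n\max\{|U_n|,|V_n|,\exp(-n^2)\},\qquad\mu(r)=\max_nb_nr^n .$$
By Cauchy's estimates, $\log^+\mu$ has the same integrability. Write the least log-concave majorant of $(b_n)$ as $b_0\gamma_1\cdots\gamma_n$, with $\gamma_j\downarrow0$. It has the same maximal term $\mu(r)$, so
$$\log\big(\mu(r)/b_0\big)=\sum_j\log^+(\gamma_jr).$$
By (8), $\sum_j\gamma_j^{2\tau}<\infty$.

On complex $\ell^2$ with basis $f_0,f_1,\dots$, define $Wf_{n-1}=\gamma_nf_n$. Then $W\in\mathcal S_{2\tau}$. Let $\beta=f_0$, and define rows by
$$\alpha_n=\frac{U_n}{\gamma_1\cdots\gamma_n},\qquad\nu_n=\frac{V_n}{\gamma_1\cdots\gamma_n}.$$
Their entries are bounded by $b_02^{-n}$, so both rows are in $\ell^2$. Moreover,
$$\alpha(I-zW)^{-1}\beta=U,\qquad\nu(I-zW)^{-1}\beta=V.$$
For $M=W+\beta\nu\in\mathcal S_{2\tau}$, the rank-one resolvent formula gives $\alpha(I-zM)^{-1}\beta=U/(1-zV)=G$.

By one-dependence, $\mathbb E\prod_{t\in J}X_t$ factors over the maximal runs of consecutive integers in $J$. Hence $M_\pm=(\beta\alpha\pm M)/2$ realize $X$. Regard the space as real and replace the outer row α by its real part. This gives a real realization in $\mathcal S_{2\tau}$, so $d(X)\le\tau$.

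Finally, (2) holds when $\rho<2\tau$. Since $T(r,G)$ is nondecreasing, (2) implies $\rho\le2\tau$. This proves the last assertion. ∎

### A.8 Proof of Theorem 5

Use the transfer operators of Section A.2, whose construction applies to any process of duration at most τ. Put $B=M_\phi^\tau$. Then
$$\|B\|_2\le1,\qquad\|\alpha\|=\|\beta\|=1,\qquad m_{\tau n}=\alpha B^n\beta .$$
By the arithmetic–geometric mean inequality, the product of the $N$ largest singular values of $B$ is at most $N^{-N/2}$. Therefore
$$\|\beta\wedge B\beta\wedge\dots\wedge B^N\beta\|\le N^{-N/2}\,\|\beta\wedge\dots\wedge B^{N-1}\beta\|\le\prod_{j=1}^Nj^{-j/2}.$$
The same bound holds for $\alpha\wedge\alpha B\wedge\dots\wedge\alpha B^N$. The determinant in (3) is the pairing of these two exterior products, so Cauchy–Schwarz gives (3). ∎

### A.9 Proof of Theorem 6

**The model.** Apply Lemma 4 with $\alpha=v$, $\beta=v^\top$, $S=\beta\alpha$ and $D=\Lambda$. This gives a one-dependent process $X$ with $d(X)\le d$ and
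$$\mathbb E[X_1\cdots X_n]=\sum_j2^{-j}\big(\delta j^{-1/(2d-1)}\big)^n .$$
Passing from $X$ to $X^\theta$ replaces δ by $\theta\delta$. By Theorem 2 and the upper bound of Theorem 3, we may decrease δ so that $\tau(X)\le d$.

Take $R_t=X_t-\mathbb EX_0+e_{a_t}$, and encode the latent inputs as Gaussian variables. This is a C2L residual of duration at most $d$. It is centered and one-dependent, which proves part 1.

**The violation.** Let $\phi(y)=\operatorname{sign}(y+\mathbb EX_0)$. Then $\mathbb E[\phi(R_t)\mid X]=\eta X_t$, where $\eta=\Pr(|e_{a_0}|<1)>0$. For $1\le\tau<d$, put $s=\tau/(2d-1)<1/2$. We have
$$m_{\tau n}=\sum_j2^{-j}x_j^n,\qquad x_j=(\eta\delta)^\tau j^{-s}.$$
The matrix in (3) is thus a sum of positive semidefinite rank-one matrices. Keeping the first $N+1$ of them bounds its determinant below by
$$\prod_{j=1}^{N+1}2^{-j}\prod_{1\le i<j\le N+1}(x_i-x_j)^2 .$$

The mean value theorem gives $x_i-x_j\ge(\eta\delta)^\tau s\,(j-i)(N+1)^{-s-1}$. Also, $\sum_{i<j}\log\frac{N+1}{j-i}=O(N^2)$. The logarithm of the determinant is therefore at least
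$$-sN^2\log N-O(N^2).$$
The logarithm of the right side of (3) is $-\tfrac12N^2\log N+O(N^2)$. Since $s<1/2$, inequality (3) fails for all large $N$. This proves part 3. Theorem 5 and Lemma 1 then give part 2.

For any other noise $e$, Section A.2 supplies a φ with $|\phi|\le1$ and $\mathbb E\phi(\pm1+e_0)=\pm\eta$ for some $\eta>0$. The same computation applies. Hence $\tau_*(X)=d(X)=d$, as used in Section A.6. ∎

## References

- J. Aaronson, D. Gilat, M. Keane and V. de Valk (1989). An algebraic construction of a class of one-dependent processes. *Annals of Probability* 17.
- J. Aaronson, D. Gilat and M. Keane (1992). On the structure of 1-dependent Markov chains. *Journal of Theoretical Probability* 5.
- M. L. Augat, R. T. W. Martin and E. Shamovich (2024). Operator realizations of non-commutative analytic functions. arXiv:2404.16675.
- R. M. Burton, M. Goulet and R. Meester (1993). On 1-dependent processes and k-block factors. *Annals of Probability* 21.
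- V. de Valk (1993). Hilbert space representations of m-dependent processes. *Annals of Probability* 21.
- A. Edrei (1940). Sur les déterminants récurrents et les singularités d'une fonction donnée par son développement de Taylor. *Compositio Mathematica* 7.
- R. Ehrenborg, S. Kitaev and P. Perry (2011). A spectral approach to consecutive pattern-avoiding permutations. *Journal of Combinatorics* 2.
- W. K. Hayman (1964). *Meromorphic Functions*. Clarendon Press.
- A. E. Holroyd and T. M. Liggett (2016). Finitely dependent coloring. *Forum of Mathematics, Pi* 4.
- I. A. Ibragimov and Yu. V. Linnik (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.
- H. Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation* 12.
- S. Janson (1984). Runs in m-dependent sequences. *Annals of Probability* 12.
- F. Matúš (1996). On two-block-factor sequences and one-dependence. *Proceedings of the American Mathematical Society* 124.
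- J. Miles (1972). Quotient representations of meromorphic functions. *Journal d'Analyse Mathématique* 25.
- R. Salem and A. Zygmund (1947). On a theorem of Banach. *Proceedings of the National Academy of Sciences* 33.
- D. Shao, T. Kleine Buening and M. Kwiatkowska (2025). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656.
- Y. Spinka (2020). Finitely dependent processes are finitary. *Annals of Probability* 48.
- G. Swamy, S. Choudhury, J. A. Bagnell and Z. S. Wu (2022). Causal imitation learning under temporally correlated noise. *ICML*.
- Y. Zeng, S. Nie, F. Xie, L. Huang, P. Wu and Z. Geng (2025). Confounded causal imitation learning with instrumental variables. arXiv:2507.17309.
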